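# Folding the Hyperperiod: Faster Response Time Analysis for Harmonic Tasks with Jitter, Offsets and Arbitrary Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive fixed-priority scheduling of $n$ tasks with harmonic periods on one processor in discrete time. For sporadic tasks with release jitter and constrained deadlines, Deppert and Jansen compute a worst-case response time with $O(n^2\log p_{\max})$ arithmetic operations, where $p_{\max}$ is the largest period. We give a deterministic, strongly polynomial algorithm that needs $O(n\min\{n,\log p_{\max}\})$ operations. For total utilization at most $1$ we obtain the same bound in two more general settings: sporadic tasks with arbitrary deadlines and jitters, and periodic tasks that have arbitrary offsets as well. To our knowledge, no polynomial algorithm was known for either setting under arbitrary priorities. Finally, we show that deciding whether a given task meets its deadline becomes NP-complete as soon as a single period may violate harmonicity, even without jitter and offsets.

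## 1 Introduction

How long can a job of a given task take under preemptive fixed-priority scheduling on one processor? We answer this question exactly for harmonic periods, with no restriction on deadlines, jitters or the priority order.

#### Model

There are $n\ge2$ tasks $\tau_1,\dots,\tau_n$. Task $\tau_i$ has a worst-case execution time $c_i\ge1$, a relative deadline $d_i\ge1$, a period $p_i\ge1$ and a release jitter $\eta_i\ge0$. All parameters and all points in time are integers. Each task issues jobs numbered $0,1,2,\dots$, and we consider two kinds of systems.

- In a *sporadic* system, consecutive jobs of $\tau_i$ arrive at least $p_i$ time units apart.
- In a *periodic* system, each task also has an *offset* $o_i$, and its job $z$ arrives at time $o_i+zp_i$.

A job of $\tau_i$ that arrives at time $a$ is *released* at some time in $[a,a+\eta_i]$. It needs between $1$ and $c_i$ units of execution and is due at $a+d_i$. The jobs of one task are released in their order of arrival. A *scenario* fixes all arrivals, releases and execution times.

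Deadlines are *constrained* if $d_i\le p_i$ for all $i$. The *total utilization* is $\sum_{i\le n}c_i/p_i$, and a value of at most $1$ is necessary for meeting all deadlines. The periods are *harmonic* if, among any two of them, one divides the other.

#### Fixed-Priority Scheduling

In each slot $[t,t+1)$ the processor selects the task of smallest index that has a released, unfinished job, and it runs the oldest such job. We assume no relation between priorities and periods. Tasks of lower priority have no influence on a given task, so it suffices to analyze $\tau_n$.

#### Response Time Analysis and Schedulability Testing

Let $R_n$ be the supremum of completion time minus arrival time, over all scenarios and all jobs of $\tau_n$. The task meets all its deadlines exactly when $R_n\le d_n$.

For sporadic systems with constrained deadlines, the classical analysis [2, 19] only needs the number

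$$r_n=\min\Big\{t\in\mathbb Z_{\ge0}\ \Big|\ t\ge c_n+\sum_{i<n}c_i\Big\lceil\frac{t+\eta_i}{p_i}\Big\rceil\Big\},\tag{1}$$

and the test is $r_n+\eta_n\le d_n$. This is the problem solved in [6].

With arbitrary deadlines or offsets, one fixed point no longer suffices. Jobs of $\tau_n$ may queue up, and each of them may see a different phasing of the other tasks. There are up to $p_{\max}/p_n$ jobs to compare, which is exponential in the input length even for harmonic periods.

#### Related Work

For general periods, computing $r_n$ is NP-hard, as shown by Eisenbrand and Rothvoß [9]. Ekberg and Yi [10] proved hardness of the schedulability problem, and [8] gives recent hardness results and utilization bounds under jitter.

For harmonic periods without jitter, Bonifaci et al. [3] compute $r_n$ in time $O(n\log(n+p_{\max}))$. Nguyen, Grass and Jansen [14] need $O(n\log n)$ and also treat jitters of a restricted form. Deppert and Jansen [6] handle all jitters $\eta_i\le p_i$ in time $O(n^2\log p_{\max})$, by a binary search over instances of the mixing set problem, each solved by the algorithm of Conforti and Zambelli [5]. Theirs is the best published bound we know. They name arbitrary deadlines as a direction for future work.

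Exact analyses for arbitrary deadlines go back to Lehoczky [11] and Tindell et al. [19]. For offsets, see Leung and Whitehead [12] and Audsley [1], and for offsets with jitter, see Palencia and González Harbour [15] and Redell and Törngren [16]. The exact methods in this line of work examine the jobs of a busy period or a hyperperiod individually.

We borrow several ideas. The supply functions of Section 2.1 are the remaining service curves of real-time calculus [18]. Building a harmonic schedule in order of increasing period appears in the EDF test of [3]. Our search structure is a periodic version of fractional cascading [4]. Projecting intervals from the largest modulus to the smallest is used by Deppert, Jansen and Klein [7] for simultaneous congruences, and our folding step is a weighted relative of that projection.

| Harmonic periods | Earlier work | This paper |
|---|---|---|
| sporadic, constrained deadlines, no jitter | $O(n\log n)$ [14] | no improvement |
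| sporadic, constrained deadlines, jitter | $O(n^2\log p_{\max})$ [6] | $O(n\lambda)$ |
| sporadic, arbitrary deadlines, jitter | job enumeration [11, 19] | $O(n\lambda)$ |
| periodic, offsets, arbitrary deadlines, jitter | job enumeration [1, 16] | $O(n\lambda)$ |

**Table 1.** Time to compute one worst-case response time, for total utilization at most $1$. Here $\lambda=\min\{n,\log p_{\max}\}$.

#### Our Contribution

(a) We build a search structure for the idle time of a harmonic schedule (Section 2.2). It yields $r_n$ without a binary search over time (Section 3.1).

(b) We show how to compare all jobs of a hyperperiod at once, by folding the hyperperiod onto ever shorter periods (Sections 3.2 to 3.4).

(c) We prove that a single exceptional period makes the problem NP-hard (Appendix A).

#### Response Times for Harmonic Periods

Our main result is the following.

**Theorem 1.** *Let the periods be harmonic and the jitters arbitrary. Each of the following can be computed deterministically in time $O(n\min\{n,\log p_{\max}\})$:*

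1. *the value $r_n$, if $\sum_{i<n}c_i/p_i<1$;*
2. *the value $R_n$ of a sporadic system with total utilization at most $1$;*
3. *the value $R_n$ of a periodic system with arbitrary offsets and total utilization at most $1$.*

*All numbers that occur are polynomially bounded in $n$ and the largest absolute value in the input.*

Part 1 improves the bound of [6] by the factor $\max\{n,\log p_{\max}\}$ and is strongly polynomial. Parts 2 and 3 do not refer to deadlines, so they give exact schedulability tests for arbitrary deadlines.

For parts 2 and 3 we write $R_n$ as a maximum over all jobs of a hyperperiod. We then eliminate the periods from the largest down to $p_n$. After each elimination, jobs that agree modulo the next period can be compared directly, and only the worst one is kept. The main point is that the resulting function always has a description of size $O(n)$.

The harmonicity assumption is tight in the following sense.

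**Theorem 2.** *Deciding whether $r_n\le d_n$ is NP-complete, even for jitter-free systems with $d_i=p_i$ for all $i$, rate monotonic priorities and total utilization below $1$, whose periods become harmonic when one task is deleted.*

#### Notation

Intervals are sets of integers, and logarithms are binary. As in [6], running times count arithmetic operations, including division with rounding.

We write $\lambda=\min\{n,\log p_{\max}\}$. The distinct periods are $q_1<\dots<q_k$, and $\rho_j=q_j/q_{j-1}\ge2$ for $j\ge2$. The tasks of period $q_j$ form *level* $j$. In every part of Theorem 1 we have $n-1\le\sum_{i<n}c_i<p_{\max}$. Hence $\log n\le\lambda$, and sorting $O(n)$ numbers fits into our time bound.

## 2 Preliminaries

We first study the idle time that a set of harmonic tasks leaves. Then we express $R_n$ in terms of it.

### 2.1 Supply Functions

A *pattern* assigns to each task a weight $w_i\in\mathbb Z_{\ge0}$ and a phase $\varphi_i\in\mathbb Z$ such that $\sum_iw_i/p_i\le1$. Let $f_0(t)=F_0(t)=t$. For $1\le j\le k$ and $t\in\mathbb Z$ define

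$$N_j(t)=\sum_{i:\,p_i=q_j}w_i\Big\lceil\frac{t-\varphi_i}{q_j}\Big\rceil,\qquad f_j(t)=f_{j-1}(t)-N_j(t),\qquad F_j(t)=\max_{s\le t}f_j(s).$$

The number $L_j=q_j\big(1-\sum_{i:\,p_i\le q_j}w_i/p_i\big)$ is a non-negative integer, and $f_j(t+q_j)=f_j(t)+L_j$. So the maximum defining $F_j(t)$ is attained at some $s>t-q_j$. The function $F_j$ is non-decreasing, and $F_j(t+q_j)=F_j(t)+L_j$. Since $N_j$ is non-decreasing, we also have

$$F_{j-1}(t)-N_j(t)\le F_j(t).\tag{2}$$

If $L_k>0$, then all $L_j$ are positive and we can define

$$E_j(y)=\min\{t\in\mathbb Z\mid f_j(t)\ge y\}.$$

This function is non-decreasing and satisfies $E_j(y+L_j)=E_j(y)+q_j$. Moreover, $E_j(y)\le t$ holds if and only if $y\le F_j(t)$. We set $E_0(y)=y$.

A set of *marks* for level $j$ is a $q_j$-periodic set $X_j\subseteq\mathbb Z$ that contains the phases of all tasks of level $j$. For consecutive marks $b<b'$, we call $(b,b']$ a *cell* of level $j$. The function $N_j$ is constant on every cell.

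**Lemma 3.** *Let $(b,b']$ be a cell of level $j$.*

1. *For $t\in(b,b']$ we have $F_j(t)=\max\{F_j(b),\,F_{j-1}(t)-N_j(b')\}$.*
2. *$F_j(b)$ is the maximum of $F_{j-1}(b'')-N_j(b'')$ over the marks $b''\in(b-q_j,b]$.*
3. *If $L_k>0$, then $E_j(y)=E_{j-1}\big(y+N_j(E_j(y))\big)$ for all $y\in\mathbb Z$.*

*Proof.* In the first two claims, "$\ge$" follows from (2) and monotonicity.

For "$\le$" in the first claim, let $F_j(t)=f_j(s)$ with $s\le t$. If $s\le b$, then $f_j(s)\le F_j(b)$. Otherwise $f_j(s)=f_{j-1}(s)-N_j(b')\le F_{j-1}(t)-N_j(b')$.

For "$\le$" in the second claim, let $F_j(b)=f_j(s)$ with $s\in(b-q_j,b]$. The cell of $s$ has its right end $b''$ in the same range, and $f_j(s)\le F_{j-1}(b'')-N_j(b'')$.

For the third claim, let $t=E_j(y)$. Then $f_{j-1}(t)\ge y+N_j(t)$, while every $s<t$ has $f_{j-1}(s)=f_j(s)+N_j(s)<y+N_j(t)$. ∎

### 2.2 A Search Structure

Number the marks of each level consecutively by integers, starting with $0$ at the least non-negative mark. Let $x_j=|X_j\cap[0,q_j)|$. We will also need to invert the strictly increasing functions

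$$\Gamma_j(t)=p_nF_j(t)+c_nt.$$

**Lemma 4.** *Given a pattern, in time $O(n\lambda)$ we can choose marks with $\sum_jx_j\le3n$ and build a structure that answers the following queries for every level $j$.*

- **(Q0)** *Given the index of a mark $b\in X_j$, return $b$, $N_j(b)$, $F_{j-1}(b)$ and $F_j(b)$ in time $O(1)$.*
- **(Q1)** *Given $t$, return $F_0(t),\dots,F_j(t)$ and the cells of levels $1,\dots,j$ that contain $t$, in time $O(\lambda)$.*
- **(Q2)** *Given $\theta$, return the least $t$ with $\Gamma_j(t)>\theta$ in time $O(\lambda)$.*
- **(Q3)** *If $L_k>0$: given $y$, return $E_j(y)$ in time $O(n)$.*

*Proof.* **Marks.** The marks of level $j$ in $[0,q_j)$ are the phases of that level modulo $q_j$. For $j\ge2$ we add those marks of $X_{j-1}\cap[0,q_j)$ whose index is divisible by $2\rho_j$. This adds at most $\lceil x_{j-1}/2\rceil$ marks. Summing over the levels gives $\sum_jx_j\le n+\frac12\sum_jx_j+\frac k2$, so $\sum_jx_j\le3n$. Among any $2\rho_j$ consecutive marks of $X_{j-1}$, one belongs to $X_j$. Hence a cell of level $j$ meets $O(\rho_j)$ cells of level $j-1$.

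For each mark $b\in X_j\cap[0,q_j)$ we store the values of (Q0) and, if $j\ge2$, the index of the cell of level $j-1$ that contains $b$. Periodicity gives the same data for every other mark in constant time.

**Locating cells.** Suppose we seek the cell of level $j$ that contains a time specified either directly or by a threshold on $\Gamma_j$. There are two ways to find it.

- One division finds the right period, and a binary search finds the cell in time $O(1+\log x_j)$.
- If the cell of level $j+1$ containing this time is known, a binary search among the cells that meet it takes time $O(\log\rho_{j+1})$.

When descending through the levels, we always take the cheaper available way. The total cost is at most $O(\sum_jx_j)=O(n)$. It is also at most $O(\log n+\sum_j\log\rho_j)=O(\log p_{\max})$. So a descent costs $O(\lambda)$.

**Queries.** For (Q1), locate $t$ on the levels $j,\dots,1$, and then apply Lemma 3(1) on the levels $1,\dots,j$.

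For (Q2), level $0$ needs one division. For $j\ge1$, locate the cell with $\Gamma_j(b)\le\theta<\Gamma_j(b')$. On this cell, Lemma 3(1) gives

$$\Gamma_j(t)=\max\{\,p_nF_j(b)+c_nt,\ \ \Gamma_{j-1}(t)-p_nN_j(b')\,\}.$$

Both expressions increase with $t$. Both are at most $\theta$ at $t=b$, the second by (2). The answer is therefore the earlier of the two times at which they first exceed $\theta$. The first time is found by a division. The second can be ignored if the second expression is at most $\theta$ at $b'$. Otherwise it is the answer to a query (Q2) on level $j-1$, and it lies in $(b,b']$. Thus the whole query is a single descent.

For (Q3), a division and a scan find the cell with $F_j(b)<y\le F_j(b')$ in time $O(x_j)$. This cell contains $E_j(y)$, so $E_j(y)=E_{j-1}(y+N_j(b'))$ by Lemma 3(3). We continue on level $j-1$.

**Construction.** We build the levels in increasing order. On level $j$, sort the marks and obtain $N_j$ at the marks by prefix sums. One query (Q1) on level $j-1$ per mark $b$ gives $F_{j-1}(b)$ and the cell index. By Lemma 3(2) and inequality (2), a running maximum of $F_{j-1}-N_j$ over the marks in $[-q_j,q_j)$ gives $F_j$ at the marks in $[0,q_j)$. All levels together take time $O(n\lambda)$. ∎

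### 2.3 Response Time Formulas

In this section the total utilization is at most $1$. The arguments are busy window arguments in the manner of [11, 15, 16, 19]. We give them in full because we need the particular form (3) below.

Fix a scenario and a job $J$ of $\tau_n$ with completion time $C\le\infty$. Call a job *relevant* if it is $J$, an earlier job of $\tau_n$, or a job of another task. Call a time $t$ *quiet* if all relevant jobs released before $t$ are complete at $t$. If $C$ is finite, then $C$ is quiet, because $J$ runs in the slot $[C-1,C)$.

**Lemma 5.** *Let $s$ be the last quiet time that is not after the release of $J$. For $s<t<C$, the relevant jobs released in $[s,t)$ need more than $t-s$ units of execution.*

*Proof.* No time $t'\in(s,C)$ is quiet. Up to the release of $J$ this holds by the choice of $s$, and afterwards $J$ is unfinished. So some relevant job is pending in the slot $[t'-1,t')$, and the processor runs a relevant job in that slot. As $s$ is quiet, all slots of $[s,t)$ are spent on relevant jobs released in $[s,t)$. As $t$ is not quiet, some of their work remains. ∎

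Now consider a periodic system. Shift time so that $o_n+\eta_n=0$. Job $z$ of $\tau_n$ then arrives at $zp_n-\eta_n$ and is released by $zp_n$. We use two patterns.

- The *early pattern* has phases $o_i$, weights $w_i=c_i$ for $i<n$, and $w_n=0$. Its data are written $N_j,f_j,F_j,E_j,L_j$. Note that $L_k>0$.
- The *late pattern* has phases $o_i+\eta_i$ and weights $w_i=c_i$ for all $i\le n$. Its data are written with a bar. Here $\bar L_k=0$ is possible, and we never use $\bar E_j$.

Let $h$ be the level of $\tau_n$. For $j\ge h$ put

$$m_j=q_j/p_n,\qquad \Lambda_j(z)=\bar F_j(zp_n)+c_nz .$$

The function $\Lambda_j$ is strictly increasing, and

$$\bar L_j=L_j-c_nm_j\ge0,\qquad \Lambda_j(z+m_j)=\Lambda_j(z)+L_j .$$

**Lemma 6.** *In a periodic system,*

$$R_n=\eta_n+\max_{z\in\mathbb Z}\big\{E_k(\Lambda_k(z)+c_n)-zp_n\big\}.\tag{3}$$

*Proof.* The term in braces has period $m_k$ in $z$, so the maximum exists. Fix $z$ and let $T=E_k(\Lambda_k(z)+c_n)$. For $s\le zp_n$ and $t\ge s$ put

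$$W(s,t)=\sum_{i<n}c_i\Big(\Big\lceil\frac{t-o_i}{p_i}\Big\rceil-\Big\lceil\frac{s-\eta_i-o_i}{p_i}\Big\rceil\Big)+c_n\Big(z+1-\Big\lceil\frac{s}{p_n}\Big\rceil\Big).$$

This expression counts the jobs of $\tau_i$ arriving in $[s-\eta_i,t)$ for $i<n$, and the jobs $\lceil s/p_n\rceil,\dots,z$ of $\tau_n$. If $J$ is job $z$ of $\tau_n$, then $W(s,t)$ bounds the relevant work released in $[s,t)$. By the definitions,

$$t-s-W(s,t)=f_k(t)-\bar f_k(s)-c_n(z+1).\tag{4}$$

*Upper bound.* For $t\le zp_n$ we have $W(t,t)\ge c_n>0$. So (4) gives $f_k(t)<\bar f_k(t)+c_n(z+1)\le\Lambda_k(z)+c_n$. Hence $T>zp_n$.

Take any scenario, let $J$ be job $z\ge0$ of $\tau_n$, and let $s\le zp_n$ be as in Lemma 5. By (4) and the definition of $T$ we have $W(s,T)\le T-s$. Lemma 5 now gives $C\le T$.

*Lower bound.* Choose $s\le zp_n$ with $\bar f_k(s)=\bar F_k(zp_n)$. After adding a multiple of $(m_k,q_k)$ to $(z,s)$, we may assume $s\ge o_i+\eta_i$ for all $i\le n$. Then all jobs counted by $W(s,\cdot)$ exist.

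Let every job use its worst-case execution time. For each $i$, release the jobs of $\tau_i$ that arrive in $[s-\eta_i,s)$ at time $s$, and release all other jobs on arrival. This preserves the order within each task.

Let $C$ be the completion time of job $z$ of $\tau_n$. It is finite by the upper bound, and hence quiet. All jobs counted by $W(s,C)$ are released in $[s,C)$ and are complete at $C$. So $W(s,C)\le C-s$. By (4) this means $f_k(C)\ge\Lambda_k(z)+c_n$, and thus $C\ge T$. ∎

**Lemma 7.** *A sporadic system has the same value $R_n$ as the periodic system with offsets $o_i=-\eta_i$.*

*Proof.* Every scenario of the periodic system is a scenario of the sporadic one.

Conversely, take a job $J$ of $\tau_n$ in a sporadic scenario, and let $s$ be as in Lemma 5. Let $z+1\ge1$ be the number of relevant jobs of $\tau_n$ released at or after $s$. The first of them arrives no earlier than $s-\eta_n$. So $J$ arrives no earlier than $s-\eta_n+zp_n$.

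Let $T=E_k(c_n(z+1))$. Then $T>0$, because $f_k(t)\le0$ for $t\le0$ when all phases are non-positive. The relevant work released in $[s,s+T)$ is at most

$$c_n(z+1)+\sum_{i<n}c_i\Big\lceil\frac{T+\eta_i}{p_i}\Big\rceil\le T .$$

By Lemma 5, $J$ completes by $s+T$, which is at most $\eta_n+T-zp_n$ after its arrival. Finally, $\bar F_k(zp_n)\ge\bar f_k(0)=0$ gives $T\le E_k(\Lambda_k(z)+c_n)$. So this time is at most the right-hand side of (3). ∎

## 3 Response Time Computation

### 3.1 Constrained Deadlines

The search structure alone suffices for the problem of [6].

*Proof of Theorem 1, part 1.* Use the pattern with phases $-\eta_i$, weights $c_i$ for $i<n$, and $w_n=0$. It has $L_k>0$, and $f_k(t)\le0<c_n$ for $t\le0$. Hence (1) says $r_n=E_k(c_n)$. We build the structure of Lemma 4 and ask one query (Q3). The size of the numbers is treated at the end of Section 3.4. ∎

For this pattern, $t-F_k(t)$ is the optimum of the mixing set instance that [6] solves in order to test $r_n\le t$. Lemma 4 thus does the work for all of these instances at once.

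### 3.2 Folding the Hyperperiod

By Lemma 7, it remains to evaluate (3). We remove the levels $k,k-1,\dots,h+1$ one after another. Put $H_k(z)=\Lambda_k(z)+c_n$, and for $j>h$ define

$$H'_j(z)=H_j(z)+N_j\big(E_j(H_j(z))\big),$$

$$H_{j-1}(z)=\max_{u\in\mathbb Z}\big\{H'_j(z+um_{j-1})-uL_{j-1}\big\}.\tag{5}$$

The first step adds the interference of level $j$ to the demand of job $z$. The second step keeps the worst among all jobs that the remaining levels cannot tell apart.

**Lemma 8.** *For $h\le j\le k$, the function $H_j$ is well defined and non-decreasing, it satisfies $H_j(z+m_j)=H_j(z)+L_j$, and*

$$R_n=\eta_n+\max_{z\in\mathbb Z}\{E_j(H_j(z))-zp_n\}.$$

*For $j>h$, the maximum in (5) may be restricted to $0\le u<\rho_j$. Moreover, $R_n=\eta_n+E_h(H_h(0))$.*

*Proof.* For $j=k$ the claims follow from Lemma 6. Assume them for some $j>h$.

The function $H'_j$ is non-decreasing. From $N_j=f_{j-1}-f_j$ we get $N_j(t+q_j)=N_j(t)+\rho_jL_{j-1}-L_j$. Therefore

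$$H'_j(z+m_j)=H'_j(z)+\rho_jL_{j-1}.$$

So the term in (5) has period $\rho_j$ in $u$. It follows that $H_{j-1}$ is well defined and non-decreasing. Substituting $u+1$ for $u$ shows $H_{j-1}(z+m_{j-1})=H_{j-1}(z)+L_{j-1}$.

Lemma 3(3) gives $E_j(H_j(z))=E_{j-1}(H'_j(z))$. As $E_{j-1}$ is non-decreasing and $q_{j-1}=m_{j-1}p_n$, we obtain

$$E_{j-1}(H_{j-1}(z))-zp_n=\max_u\big\{E_j(H_j(z+um_{j-1}))-(z+um_{j-1})p_n\big\}.\tag{6}$$

Maximizing over $z$ completes the induction. For $j=h$ we have $m_h=1$, so the term to be maximized does not depend on $z$. ∎

### 3.3 The Algorithm

The function $H_j$ may have exponentially many linear pieces on $[0,m_j)$. It does, however, have a short description in terms of $\Lambda_j$.

A *segment* $\sigma$ consists of a non-empty interval $[\ell,\ell']\subseteq[0,m_j)$ and two weights $A\in\mathbb Z$ and $B\in\mathbb Z\cup\{-\infty\}$. Its value on level $j$ is the increasing function

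$$v_\sigma(z)=\max\{\Lambda_j(z)+A,\ c_nz+B\}.$$

A set of segments *describes* $H_j$ if, for every $z\in[0,m_j)$, the value $H_j(z)$ is the maximum of $v_\sigma(z)$ over the segments that contain $z$. Two operations preserve this property.

- A *cut* at $\zeta$ replaces each segment with $\ell<\zeta\le\ell'$ by segments on $[\ell,\zeta-1]$ and $[\zeta,\ell']$ with the same weights.
- A *merge* replaces two segments on the same interval by one, whose weights are the componentwise maxima.

**Algorithm 1 (Fold).** Build the structure of Lemma 4 for both patterns. Start with the single segment $[0,m_k-1]$ with $A=c_n$ and $B=-\infty$. For $j=k,\dots,h+1$ perform the following round, in which $m=m_{j-1}$.

1. **Find the cut points.**
   - For each mark $b\in[0,q_j)$ of level $j$ of the late pattern, take $\lfloor b/p_n\rfloor+1$.
   - Let $b_0<b_1<\cdots$ be the marks of level $j$ of the early pattern with $F_j(b_i)\ge H_j(0)$. For $0\le i<x_j$, take the least $z\in[0,m_j)$ with $H_j(z)>F_j(b_i)$, if there is one. We call it the *crossing point* of the threshold $F_j(b_i)$.
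2. **Cut** at all these points.
3. **Update** each segment $[\ell,\ell']$. Let $(b,b']$ be the cell of level $j$ of the late pattern that contains $\ell p_n$, and let $\nu=N_j(E_j(H_j(\ell)))$. Set
$$(A,B)\leftarrow\big(A-\bar N_j(b')+\nu,\ \ \max\{B,\,A+\bar F_j(b)\}+\nu\big).$$
4. **Fold.** Split each segment along the blocks $[um,(u+1)m)$, and keep only its first, second and last part. Move each part that lies in block $u$ to the left by $um$, and decrease its weight $B$ by $u\bar L_{j-1}$.

Finally, return $\eta_n+E_h(H_h(0))$.

**Lemma 9.** *If the segments describe $H_j$ before round $j$, then they describe $H_{j-1}$ after it.*

*Proof.* Let $z<z'$ lie in a common segment after Step 2.

First, $zp_n$ and $z'p_n$ lie in the same cell of the late pattern. Otherwise some mark $b$ has $zp_n\le b<z'p_n$, and the cut point $\lfloor b/p_n\rfloor+1$ lies in $(z,z']$.

Second, $E_j(H_j(z))$ and $E_j(H_j(z'))$ lie in the same cell of the early pattern. Otherwise some mark $b$ has $H_j(z)\le F_j(b)<H_j(z')$. By Lemma 8,

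$$H_j(0)\le F_j(b)<H_j(0)+L_j\le F_j(b_0+q_j).$$

So $b=b_i$ for some $i<x_j$. Since $H_j$ is non-decreasing, the crossing point of $F_j(b_i)$ lies in $(z,z']$, a contradiction.

Consequently, every $z$ in a segment satisfies $H'_j(z)=H_j(z)+\nu$. By Lemma 3(1) it also satisfies

$$\Lambda_j(z)=\max\{c_nz+\bar F_j(b),\ \Lambda_{j-1}(z)-\bar N_j(b')\}.$$

Substitute this into $v_\sigma(z)+\nu$. The result is the value on level $j-1$ of the segment with the updated weights. Hence, after Step 3, the segments evaluated on level $j-1$ describe $H'_j$ on $[0,m_j)$.

For $0\le z<m$ and $0\le u<\rho_j$ we have

$$\Lambda_{j-1}(z+um)-uL_{j-1}=\Lambda_{j-1}(z),\qquad c_n(z+um)-uL_{j-1}=c_nz-u\bar L_{j-1}.$$

By (5), moving all parts as in Step 4 would give a description of $H_{j-1}$. A discarded part fills a whole block, and so does the second part of the same segment. The discarded part has the larger $u$, and $\bar L_{j-1}\ge0$. So it is dominated by the second part. ∎

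Lemmas 8 and 9 show that Algorithm 1 returns $R_n$.

### 3.4 Running Time

We give two ways to store the segments. Both rely on the following observations.

**(i)** Round $j$ has at most $x_j+\bar x_j$ cut points, so there are at most $6n$ in total. Each of the two kinds is generated in sorted order. Given $H_j(0)$, a division and a scan find $b_0$.

**(ii)** In round $j$, every end of a segment will be congruent modulo $m_j$ to $\zeta$ or $\zeta-1$, where $\zeta$ is $0$ or a cut point found so far. When $\zeta$ is created, we apply (Q1) for the late pattern to $\zeta p_n$ and $(\zeta-1)p_n$ and keep the results. This costs $O(n\lambda)$ overall. By periodicity, the value of $\Lambda_j$ at a segment end is then available in constant time in every later round.

**(iii)** We have $p_n\Lambda_j(z)=\bar\Gamma_j(zp_n)$. So one query (Q2) and a rounding give the least $z$ with $\Lambda_j(z)>\theta$.

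**(iv)** The data of Step 3 follow from the position of $\ell$ among the cut points of the round. The number of cut points of the first kind that are at most $\ell$ gives the index of the cell $(b,b']$. If exactly $i$ thresholds have a crossing point at most $\ell$, then $\nu=N_j(b_i)$.

**Lemma 10.** *Algorithm 1 can be implemented in time $O(n\log p_{\max})$.*

*Proof.* We keep the segments as a sorted partition of $[0,m_j)$. Every left end is congruent modulo $m_j$ to $0$ or to a cut point found so far. Thus there are $O(n)$ segments.

By (ii), we obtain the non-decreasing sequence of the values $H_j(\ell)$ at the left ends in time $O(n)$. A simultaneous scan finds, for each threshold $\theta$, the last segment $\sigma$ with $H_j(\ell)\le\theta$. The crossing point is the smaller of $\ell'+1$ and the least $z$ with $v_\sigma(z)>\theta$. If this number is $m_j$, there is no crossing point. By (iii), this takes time $O(\lambda)$ per threshold. Steps 2 and 3 are linear scans, by (iv).

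Step 4 produces $O(n)$ parts. Grouped by block, they form at most $\rho_j$ non-empty sorted lists of disjoint segments. Two such lists can be combined in linear time: cut each at the segment boundaries of the other, and merge equal intervals. A combined list has at most twice as many segments as there were parts in the lists that went into it. So combining the lists in a balanced binary tree takes time $O(n\log\rho_j)$.

The result is a sorted partition of $[0,m_{j-1})$. Each of its left ends is $0$ or the residue of a previous left end, because the segments formed a partition before the fold. The total time is $O(n\lambda+n\sum_j\log\rho_j)=O(n\log p_{\max})$. ∎

For the strongly polynomial bound we avoid sorting and allow the segments to overlap.

**Lemma 11.** *Algorithm 1 can be implemented in time $O(n^2)$.*

*Proof.* Each segment refers to a *left label* and a *right label*, which hold the positions of its ends. Labels are ordered by their time of creation.

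- The initial segment has two labels.
- Cuts are performed one at a time. A cut at $\zeta$ creates one right label at $\zeta-1$ and one left label at $\zeta$, shared by all segments that it splits.
- A fold creates one left label at $0$ and one right label at $m-1$, shared by all new ends. It reduces the positions of the older labels modulo $m$.

In total there are $O(n)$ labels. After each cut and each fold, we merge the segments that have the same two labels. We *charge* each segment to the older of its labels and claim the following invariant.

> At most one segment is charged to each label, and it is at least as long as every other segment with that label.

The invariant holds initially. Consider a cut or a fold, and a left label that existed before it. Right labels are symmetric.

If no segment with this label is split, then its segments are at most translated, and the invariant persists. Otherwise the longest segments with this label are split, including the charged one if it exists. All split segments with this label yield the same first part, and these parts are merged into one segment. That segment is charged to the label, and it is at least as long as the unsplit segments with this label. None of the unsplit ones is charged to the label.

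A newly created label can be charged only by the segment that has both new labels of a fold. This segment is $[0,m-1]$, so it has the maximum possible length. The invariant follows.

Hence there are always $O(n)$ segments. With one storage slot per label for the segment charged to it, each cut and each fold takes time $O(n)$, merges included. By (iv), Step 3 takes time $O(n(x_j+\bar x_j))$.

It remains to find the crossing point of a threshold $\theta$ in time $O(n)$. It is the least $z$ that lies in some segment satisfying $c_nz+B>\theta$ or $\Lambda_j(z)+A>\theta$. The first condition needs one division per segment. For the second, we use (ii) to distinguish three cases.

- If $\Lambda_j(\ell)+A>\theta$, the segment contributes $\ell$.
- If $\Lambda_j(\ell')+A\le\theta$, it contributes nothing.
- Otherwise it contributes the least $z\in\mathbb Z$ with $\Lambda_j(z)>\theta-A$.

Among the segments of the third kind, one with the largest $A$ contributes the smallest point. So one application of (iii) suffices. By (i), the total time is $O(n^2)$. ∎

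We can now finish the proof of the main result.

*Proof of Theorem 1, parts 2 and 3.* Lemma 7 reduces part 2 to part 3. For part 3, run Algorithm 1 as in Lemma 10 if $\log p_{\max}\le n$, and as in Lemma 11 otherwise. The final value $E_h(H_h(0))$ needs one query (Q3).

It remains to bound the numbers, for all three parts. Let $\Delta$ be the largest absolute value in the input. All phases are $O(\Delta)$ in absolute value, and $\sum_iw_i\le\Delta$. Dropping the roundings shows that $f_j(t)$ and $F_j(t)$ equal $tL_j/q_j\pm O(\Delta)$. So the stored values are $O(\Delta)$.

If $L_j>0$, then $1/\Delta\le L_j/q_j\le1$. This gives $|E_j(y)|=O(\Delta|y|+\Delta^2)$ and $|y|=O(|E_j(y)|+\Delta)$. In particular, the terms of (3) are $O(\Delta^2)$ in absolute value.

By (6), every value $E_j(H_j(z))-zp_n$ is one of those terms. Hence $H_j(z)$ and $\nu$ are $O(\Delta^2)$ for $0\le z<m_j$, and all finite weights are $O(n\Delta^2)$. During a query, the times considered stay within $O(p_{\max})$ of the query time or of the answer. So the numbers inside the queries are polynomially bounded as well. ∎

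## 4 Conclusion

For harmonic periods and total utilization at most $1$, an exact worst-case response time can be computed in time $O(n\min\{n,\log p_{\max}\})$. This covers sporadic systems and periodic systems with offsets, each with arbitrary jitters and deadlines. By Theorem 2, one exceptional period rules out a polynomial algorithm unless P = NP.

Two questions remain. First, our algorithm treats systems that are entirely sporadic or entirely periodic. When both kinds of task occur together, the interference in a window no longer separates into a function of its start and a function of its end, as it does in (4). Is that case polynomial for harmonic periods? Second, can all $n$ response times of a system be computed substantially faster than by $n$ separate runs?

## A Hardness with One Non-Harmonic Period

We prove Theorem 2. The harmonic tasks will measure the digit sum of a point in time in a mixed radix system, and the exceptional task will test one congruence. Notation in this appendix is local.

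Membership in NP is clear: a time $t\le d_n$ satisfying the inequality in (1) is a certificate. For hardness we reduce from Subset Sum, which is NP-complete [17]. Given positive integers $s_1,\dots,s_K$ and $S$, it asks whether some of the $s_i$ sum to $S$.

**A congruence.** We start with a standard digit encoding, as used for change-making problems [13]. Let $M=2K+2$ and $m=2K$. For $1\le i\le K$ put

$$a_{2i-1}=1+M^i,\qquad a_{2i}=1+M^i+s_iM^{K+1},$$

and let

$$a_{m+1}=K+\sum_{i=1}^KM^i+SM^{K+1}.$$

Let $Q$ be the least power of two greater than $a_{m+1}+K\max_{i\le m}a_i$. We claim that the Subset Sum instance is solvable if and only if some $x\in\mathbb Z_{\ge0}^m$ satisfies

$$\sum_{i=1}^mx_i\le K\qquad\text{and}\qquad\sum_{i=1}^ma_ix_i\equiv a_{m+1}\pmod Q.\tag{7}$$

Under the first condition, both sides of the congruence lie in $[0,Q)$, so it is an equation. No carries occur in the digits of $M^0,\dots,M^K$. The equation therefore holds exactly when $x_{2i-1}+x_{2i}=1$ for all $i$ and $\sum_is_ix_{2i}=S$. This proves the claim.

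**A harmonic chain.** The numbers $a_1,\dots,a_m$ are odd and thus invertible modulo $Q$. Put $\pi_1=a_1$. For $1\le i\le m$, obtain $\pi_{i+1}$ by multiplying $\pi_i$ by the integer in $[Q,2Q)$ that is congruent to $a_{i+1}a_i^{-1}$ modulo $Q$. Then $\pi_i\equiv a_i\pmod Q$ for $1\le i\le m+1$. Let $P=\pi_{m+1}$ and $\pi_0=Q$.

Write each $s\in[0,P]$ as $s=x_0+\sum_{i=1}^mx_i\pi_i$, with $0\le x_0<\pi_1$ and $0\le x_i<\pi_{i+1}/\pi_i$ for $1\le i<m$. Define

$$\kappa(s)=\sum_{i=1}^mx_i+(K+1)\big(x_0+((s-P)\bmod Q)\big).$$

If $\kappa(s)\le K$, then $x_0=0$ and $s\equiv P\pmod Q$, so the digits $x_1,\dots,x_m$ satisfy (7). Conversely, the entries of a solution of (7) are at most $K<Q$. They are therefore the digits of a number $s\le K\pi_m<P$, and this number has $\kappa(s)\le K$.

The digits are given by $x_0=s\bmod\pi_1$, by $x_m=(s-(s\bmod\pi_m))/\pi_m$, and by

$$x_i=\frac{(s\bmod\pi_{i+1})-(s\bmod\pi_i)}{\pi_i}\qquad(1\le i<m).$$

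Since $\pi_1,\dots,\pi_m$ divide $P$, it follows that

$$\pi_m\kappa(s)=s+\sum_{i=0}^mv_i\big((s-P)\bmod\pi_i\big),\tag{8}$$

where the coefficients are the positive integers

$$v_0=(K+1)\pi_m,\qquad v_1=(K+1)\pi_m-\frac{\pi_m}{\pi_1},\qquad v_i=\frac{\pi_m}{\pi_{i-1}}-\frac{\pi_m}{\pi_i}\quad(2\le i\le m).$$

**The task system.** Let $Z=1+\sum_{i=0}^mv_i$. For $0\le i\le m$, create a task with period $Z\pi_i$ and execution time $v_i\pi_i$. Add a last task $\tau_n$ with $p_n=ZP$ and $c_n=P-K\pi_m>0$. All deadlines equal the periods, and all jitters are zero. Order the tasks by period, which puts $\tau_n$ last.

The total utilization is $(Z-1)/Z+c_n/(ZP)<1$. All periods other than $Z\pi_0$ are harmonic. All numbers have polynomial length and can be computed in polynomial time.

Rounding a time $t$ up to a multiple of $Z$ changes none of the ceilings in (1). So $r_n\le d_n=ZP$ holds if and only if the inequality in (1) holds for some $t=Z(P-s)$ with $s\in[0,P]$. For such a $t$, equation (8) gives

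$$t-\sum_{i=0}^mv_i\pi_i\Big\lceil\frac{P-s}{\pi_i}\Big\rceil=(P-s)-\sum_{i=0}^mv_i\big((s-P)\bmod\pi_i\big)=P-\pi_m\kappa(s).$$

This is at least $c_n$ exactly when $\kappa(s)\le K$. Hence $r_n\le d_n$ if and only if the Subset Sum instance is solvable. ∎
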